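# Exact correction of bounded hidden confounding in non-Gaussian models with heterogeneous effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational studies rarely measure every confounder, and the missing ones may influence both the dose a person takes and how much that person gains from it. We show that such confounding can be removed exactly, much as an error-correcting code removes errors, if it stays below a threshold. Suppose that the treatment contains independent additive noise of unknown distribution. Each individual responds linearly, with an intercept and a slope that depend arbitrarily on hidden variables. For a bounded treatment whose observed distribution meets a generic condition, the average effect is identified if the hidden variables account for less than **one quarter** of the treatment's range. A linear regression that fits the data has the correct slope if they account for less than **one half**. Both constants are sharp, and no instrument, proxy or admissible adjustment set is needed. A convex program gives confidence intervals that are valid at every sample size. For broad classes of continuous and discrete noise their length is $O(n^{-1/2})$ all the way up to the threshold. We also determine the exact thresholds for polynomial responses to an integer-valued treatment.

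## 1 Introduction

A physician asking what a higher dose would achieve, or an economist asking about another year of schooling, usually has records of treatments that nobody randomized. Adjusting for measured covariates removes part of the resulting confounding. The remainder is particularly troublesome when individuals respond differently, since those who stand to gain the most may also take the most.

Entner, Hoyer and Spirtes (2012) showed that in linear non-Gaussian models the data can reveal whether an adjustment has succeeded. If the residual of the treatment is independent of the residual of the outcome, the estimated coefficient is consistent. This leaves two questions. What does passing the test establish when the effect varies between individuals? And what can be done when no adjustment set passes? In their simulations only about a quarter of the models had an admissible set. The customary fallback is sensitivity analysis (e.g. Cinelli and Hazlett, 2020), in which a bound on the confounding gives an interval that does not shrink to a point as data accumulate.

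This paper answers both questions when the influence of the hidden variables on the *treatment* is bounded. Their influence on the outcome and on the individual effects may be large and nonlinear. Below a sharp threshold the sensitivity interval collapses to a single point, and for broad classes of noise we can estimate that point at the parametric rate. The covariates need not block any path. They only have to predict the systematic part of the treatment to within a fixed tolerance.

Earlier work on non-Gaussian models gives further tests for confounding (Schultheiss et al., 2024) and identifies effects under linear confounding (Hoyer et al., 2008; Lewbel et al., 2020; Tramontano et al., 2025) or, in suitable known graphs, nonlinear confounding (Tramontano et al., 2024). In all of it the effect is a constant coefficient. Our outcome equation is the correlated random coefficient model of econometrics. Its average effect has been identified with instruments (Florens et al., 2008; Masten and Torgovitsky, 2016), with panel data (Graham and Powell, 2012), or by assuming an unconfounded intercept (Centorrino et al., 2019). For a constant effect and measured confounders, Mackey et al. (2018) and Jin et al. (2025) use non-Gaussian noise to reduce the contribution of a first-stage error $\varepsilon$ to a high power of $\varepsilon$. Under our stronger conditions on the noise, a uniformly small first-stage error contributes no asymptotic bias at all.

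The main idea we borrow is the key equation of Welch and Berlekamp (1986) for decoding Reed–Solomon codes. Studying independent summands through the zeros of their transforms is classical (Linnik and Ostrovskii, 1977), as is inverting a test to obtain a confidence set (Anderson and Rubin, 1949). Our thresholds resemble the 50% rule for invalid instruments (Kang et al., 2016), although there are no instruments here.

## 2 Model and Method

### 2.1 A Simple Example

Let the treatment be $x=f+e$. The hidden variables $u$ contribute $f\in\{0,1\}$, and the noise $e\in\{0,\dots,4\}$ is independent of $u$. Let $E[y\mid u,e]=\beta_0(u)+\beta_1(u)e$, so that $\beta_1$ is the individual effect of one more unit of treatment. We want $E\beta_1$. By varying $\beta_0$ alone, the regression slope of $y$ on $x$ can be given any value.

Write $\vartheta=X\,d/dX$ and consider the unknown polynomials $M=E[X^e]$, $F=E[X^f]$ and $b_j=E[\beta_jX^f]$. The data determine
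$$P=E[X^x]=MF,\qquad H=E[yX^x]=b_0M+b_1\,\vartheta M .$$
Suppose that $P$ has five distinct nonzero roots. At the four which are roots of $M$,
$$\frac{H(z)}{\vartheta P(z)}=\frac{b_1(z)}{F(z)} .$$
Thus we can compute five numbers, four of which lie on a ratio of linear functions. The value of that ratio at $X=1$ is $E\beta_1$. The fifth number is corrupted, and we do not know which one it is.

The error can nevertheless be corrected. A rival ratio $b_1'/F'$ would also fit four of the five numbers, so $b_1F'-b_1'F$ would have three roots. Its degree is at most two, so it vanishes.

There is no need to find the roots, because
$$F^2H=(Fb_1)\,\vartheta P+(Fb_0-b_1\vartheta F)\,P .$$
If we regard $F^2$ and the two bracketed factors as free unknowns, this is a *linear* equation with observable coefficients. In this form the argument extends to continuous variables and to finite samples.

### 2.2 Problem Definition

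Let $u$ collect the variables that precede the treatment. It includes the observed covariates $w$ and any number of hidden variables, with any joint distribution. For $|s|\le1$, let $y(s)$ be the outcome when the treatment is set to $x+s$, so that $y=y(0)$ is observed. For a given $d\ge1$ we assume
$$x=g(u)+e,\qquad e\text{ independent of }u, \tag{1}$$
$$E[y(s)\mid u,e]=\sum_{j=0}^d\beta_j(u)\,(e+s)^j , \tag{2}$$
with $E|\beta_j|<\infty$ and $E|e|^d<\infty$. The functions $g,\beta_j$ and the law $\mu$ of $e$ are unknown. Equation (2) says that each individual's mean response is a polynomial in the dose, with coefficients particular to that individual. It restricts only a mean, so $y$ may be binary.

We fix $s$, and our target is
$$\theta=E\,y(s)-E\,y .$$
In the leading case $d=1$, $s=1$, this is the average slope $E\beta_1$.

Let $m(w)$ be any predictor of the treatment. It is either fixed or fitted on a separate sample, on which we then condition. The residual is
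$$r=x-m(w)=f+e,\qquad f=g(u)-m(w).$$
The **width** $\rho_0$ of the confounding is the length of the shortest interval that contains $f$ almost surely. We assume it is finite. It covers both the hidden variables and the errors of the predictor.

An **explanation** is any model of this form that reproduces the law of $r$ and the regression $E[y\mid r]$. Different explanations may have different noise laws. Moving a constant between $f$ and $e$ changes neither the width nor $\theta$.

We next quantify how much confounding a noise law can withstand. Put $\mu_j(dt)=t^j\mu(dt)$. For a vector $\nu=(\nu_0,\dots,\nu_d)$ of finite signed measures, let
$$T\nu=\sum_{j=0}^d\mu_j*\nu_j ,$$
where $*$ denotes convolution. The **resolution** $\sigma_d(\mu)$ is the infimum of the lengths of intervals that support some $\nu\ne0$ with $T\nu=0$. It is infinite if there is no such interval.

We write $|\nu|$ for the total variation norm of a measure. We also use the kernel norm (cf. Gretton et al., 2012)
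$$\|\nu\|^2=\iint \exp(-|t-t'|)\,\nu(dt)\,\nu(dt')=\frac1\pi\int\frac{|\hat\nu(\xi)|^2}{1+\xi^2}\,d\xi .$$
The law $\mu$ is **stable at width** $\lambda$ if there is a constant $\kappa$ such that
$$\max_j|\nu_j(\mathbb R)|\le\kappa\|T\nu\|$$
for all $\nu$ supported in $[0,\lambda]$. Translating $\mu$ affects neither its resolution nor its stability, since it only translates $T\nu$ and replaces the $\nu_j$ by invertible linear combinations.

### 2.3 Statistical Test and Confidence Interval

The observable quantities are
$$h(dt)=E[y;\,r\in dt],\qquad p_j(dt)=E[r^j;\,r\in dt],\qquad c_j=E[(r+s)^j-r^j].$$
The user chooses a tolerance $\rho\ge0$. A **candidate** consists of a probability measure $A$ and finite signed measures $B_0,\dots,B_d$, all on $[0,(d+1)\rho]$. Its residual and its value are
$$R=A*h-\sum_jB_j*p_j,\qquad a=\sum_jB_j(\mathbb R)\,c_j .$$
The equation $R=0$ is the general form of the linear equation in Section 2.1.

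Given $n$ independent observations, a subscript $n$ means that expectations are replaced by sample averages. For example, $h_n=n^{-1}\sum_i y_i\delta_{r_i}$. For inference we assume a known constant $K\ge1$ such that, for $0\le j\le d$,
$$Ey^2\le K^2,\quad Er^{2j}\le K^2,\quad E\big[((r+s)^j-r^j)^2\big]\le K^2,\quad E|\beta_j|\le K. \tag{3}$$
For a level $\delta\in(0,1)$, set
$$\Lambda=(d+1)K(2^dK)^d,\qquad \Gamma=K\big(1+2(d+1)\Lambda\big),\qquad \varepsilon_n=\frac{\Gamma}{\sqrt n}\Big(\delta^{-1/2}+\sqrt{(d+1)\rho}\Big).$$

> **Algorithm 1 (Test for and correction of bounded confounding)**
>
> Consider the candidates supported on the grid $\{k(d+1)\rho/n:0\le k\le n\}$ that satisfy $\sum_j|B_j|\le\Lambda$.
>
> Minimize $\|R_n\|$ over them, and let $\hat\theta$ be the value $a_n$ of a minimizer.
>
> If the minimum exceeds $\varepsilon_n$, reject the hypothesis $\rho_0\le\rho$ and return $I_n=\emptyset$.
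>
> Otherwise find the least and greatest values $a_-,a_+$ of $a_n$ subject to $\|R_n\|\le\varepsilon_n$. Return $I_n=[a_--\varepsilon_n,\ a_++\varepsilon_n]$.

The three optimizations are second-order cone programs in $O(dn)$ variables. The algorithm never estimates the law of the noise or of the hidden variables.

**Theorem 1.** *Assume (1)–(3) and put $\lambda=\rho_0+(d+1)\rho$.*

*(a) If $\rho_0\le\rho$, then $P(\theta\in I_n)\ge1-\delta$ for every $n$ and every noise law.*

*(b) If $\lambda<\sigma_d(\mu)$, then every explanation of width at most $\rho$ has the true effect $\theta$. This conclusion does not require (3). Moreover, there is a sequence $\eta_n\to0$ such that*
$$P\big(I_n\subseteq[\theta-\eta_n,\theta+\eta_n]\big)\ge1-\delta .$$

*(c) If in addition $\mu$ is stable at width $\lambda$, one can take $\eta_n=C/\sqrt n$. If also $\rho_0\le\rho$, then $E(\hat\theta-\theta)^2\le C/n$.*

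*The sequence $\eta_n$ and the constant $C$ depend only on $\mu,\lambda,d,s,K$ and $\delta$.*

All proofs are in the appendix. The bounds are uniform over the number and distribution of the hidden variables and over the ways in which they act, so no faithfulness assumption is involved. The rate in (c) cannot be improved, since the model contains ordinary unconfounded regression.

Part (b) does not assume that the user's tolerance is correct. If $\rho<\rho_0$ but $\lambda<\sigma_d(\mu)$, then with probability at least $1-\delta$ the algorithm either rejects or returns only values close to the truth. The choice $\rho=0$ gives a test of whether plain regression is consistent.

## 3 Sharp Thresholds

To use Theorem 1 we need to know the resolution. Gaussian noise has resolution zero: for the standard normal law, $\mu_1*\chi+\mu*\chi'=0$ for every smooth bump function $\chi$. Non-Gaussianity alone is not enough either. A binomial law has resolution at most 1 however large its range, because its generating polynomial has only one distinct root. Repeated roots are, however, exceptional.

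By the *range* of a bounded variable we mean the length of the shortest interval containing it. We say that a density has an **edge** at $t_0$ if, near $t_0$, it equals a smooth function plus
$$k(t)(t-t_0)^{\alpha-1}1\{t>t_0\}\quad\text{or}\quad k(t)(t_0-t)^{\alpha-1}1\{t<t_0\},$$
where $\alpha>0$, $k$ is smooth and $k(t_0)\neq0$. Smooth always means $C^\infty$.

**Theorem 2.**

*(a) If $e$ has finite range $\ell$, and all but finitely many complex zeros of $E\exp(ze)$ are simple, then $\sigma_1(\mu)=\ell$.*

*(b) Let $\mu$ have a compactly supported density that is smooth except for edges at $t_0<\dots<t_d$, and put $\gamma=\min_k(t_{k+1}-t_k)$. Then $\sigma_d(\mu)\ge\gamma$, and $\mu$ is stable at every width below $\gamma$.*

*(c) For Lebesgue-almost every law $\mu$ on $\{0,\dots,\ell\}$, we have $\sigma_d(\mu)\ge\lfloor\ell/d\rfloor$, and $\mu$ is stable at every width below $\lfloor\ell/d\rfloor$. For $d=1$ this holds whenever $E[X^e]$ has $\ell$ distinct nonzero roots.*

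The condition in (a) is generic. For instance, mix any nondegenerate bounded law with a point mass at $t$, using weight $\tau\in(0,1)$. A multiple zero can occur only if $-\tau/(1-\tau)$ is a critical value of $E\exp(z(e-t))$, and there are only countably many such $\tau$.

For $d=1$, call a noise law *regular* if it satisfies (b) with edges at the two ends of its support, or if it satisfies the root condition in (c). All uniform laws, Beta laws and normal laws truncated to a bounded interval are regular.

**Corollary 1.** *Let $d=1$ and $s=1$, and let $r$ have finite range $L$. For (a) and (b), assume that all but finitely many zeros of $E\exp(zr)$ are simple.*

*(a) All explanations of width less than $L/4$ have the same average effect.*

*(b) Let $r$ be the population least-squares residual of $x$ on a set of covariates, and let $r_y$ be that of $y$ on $x$ and the same covariates. If $\rho_0<L/2$ and $r_y$ is independent of $r$, then the coefficient of $x$ equals $E\beta_1$.*

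*(c) If the noise is regular, (3) holds and $\rho_0\le\rho<L/4$, then with probability at least $1-\delta$ the interval $I_n$ contains $E\beta_1$ and has length $O(n^{-1/2})$.*

The condition on zeros concerns only the observed distribution of the residual. Part (b) says that the test of Entner et al. (2012) certifies the *average* effect under nonlinear, effect-modifying confounding. Their theorem allows unbounded confounders but requires linearity throughout, so neither result contains the other.

One might hope to raise the two constants by using the whole joint distribution, especially if individual responses are exactly linear. This is impossible.

**Theorem 3.** *The following hold even for models without covariates in which $y(s)=\beta_0+\beta_1(e+s)$ exactly and $\beta_1\in\{0,1\}$.*

*(a) For every nondegenerate bounded noise law, there is a model with $\rho_0=L/2$ in which $y$ is independent of $x$ and $E\beta_1=1/2$.*

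*(b) For every $c>1/4$, there are two models of width less than $cL$ with the same law of $(x,y)$ and different average effects. Both have regular noise, and one has uniform noise.*

In (a) the residual test passes and reports no effect, although the treatment helps half of the population and harms nobody. The example also shows that the bound on the width is a real assumption, which the data cannot confirm.

## 4 Curved Responses

Theorems 1 and 2 already give root-$n$ inference for responses of any degree. For integer-valued treatments we can also locate the exact identification threshold.

**Theorem 4.** *Let $d,\ell\ge1$ and $\rho_0,\rho\ge0$ be integers, and let $r=x$.*

*(a) Suppose that*
$$\ell\ \ge\ d(\rho_0+\rho+1)+\rho. \tag{4}$$
*Then almost every law $\mu$ on $\{0,\dots,\ell\}$ has the following property. For every model with noise law $\mu$ and integer-valued $f$ of width at most $\rho_0$, every explanation of width at most $\rho$ gives the true effect for all $s$.*

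*(b) Suppose that $\ell>\rho$ and (4) fails. Then for every $\mu$ in a set with nonempty interior there are two models, of widths $\rho_0$ and $\rho$, the first with noise law $\mu$, such that the outcomes are binary, the laws of $(x,y)$ coincide, and the effects differ for all but at most $d$ values of $s$.*

The range of the treatment is $L=\ell+\rho_0$. Taking $\rho=\rho_0$ and $\rho=0$ in (4) gives the following.

| Goal | Exact condition | Limiting share $\rho_0/L$ |
|---|---|---|
| Identify the effect | $L\ge(2d+2)\rho_0+d$ | $1/(2d+2)$ |
| Certify a degree-$d$ regression that fits | $L\ge(d+1)\rho_0+d$ | $1/(d+1)$ |

For $d=1$, condition (4) reads $\ell>\rho_0+2\rho$. Hence the condition in Theorem 1(b) is then sharp for every pair of integer widths, and passing to a convex program loses nothing.

## 5 Conclusions

Independent noise in a treatment gives the data redundancy, and this redundancy can be used to decode a causal effect. For individually linear responses, confounding below one quarter of the treatment's range can be corrected, and confounding below one half cannot cause an undetected bias.

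The results rely on additive independent noise and on polynomial individual responses. The constants in Algorithm 1 are conservative, and we have not studied its performance empirically. For $d\ge2$ and generic integer-valued noise, our guarantee for the convex program reaches a limiting share of $1/(d+1)^2$, whereas identification extends to $1/(2d+2)$. We do not know whether an efficient algorithm closes this gap.

## Appendix: Proofs

We use the following elementary properties of the kernel norm. It is translation invariant, and
$$\|\delta_t\|=1,\qquad \|\delta_t-\delta_{t'}\|^2\le2|t-t'|,\qquad\|\nu*\nu'\|\le\|\nu\|\,|\nu'| .$$

Given an explanation, let $q$ be the law of $f$, and put $q_k(dt)=t^kq(dt)$ and $b_j(dt)=E[\beta_j;\,f\in dt]$.

**Lemma 1.** *For an explanation of width $\rho_0$ and any candidate, define*
$$\nu_i=A*b_i-\sum_{j=i}^d\binom ji B_j*q_{j-i},\qquad 0\le i\le d .$$

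1. *The $\nu_i$ are supported in a common interval of length $\rho_0+(d+1)\rho$, and*
$$R=T\nu,\qquad \theta-a=\sum_i\nu_i(\mathbb R)\,E[(e+s)^i-e^i].$$
2. *If $\rho_0\le\rho$, some candidate has $\nu=0$, and hence $R=0$ and $a=\theta$. Under (3), a candidate with $R=0$ and $a=\theta$ can be chosen with $\sum_j|B_j|\le\Lambda$.*

*Proof of Lemma 1.* Independence and the binomial theorem give
$$h=\sum_i\mu_i*b_i,\qquad p_j=\sum_{i\le j}\binom ji\mu_i*q_{j-i},$$
$$\theta=\sum_ib_i(\mathbb R)E[(e+s)^i-e^i],\qquad c_j=\sum_{i\le j}\binom ji q_{j-i}(\mathbb R)E[(e+s)^i-e^i].$$
Substituting these and using $A(\mathbb R)=1$ proves point 1.

For point 2, let $f$ lie in an interval $J$ of length $\rho_0$. Define, for $i=d,d-1,\dots,0$,
$$G_i=q^{*(d-i)}*b_i-\sum_{j>i}\binom ji\,q^{*(j-i-1)}*q_{j-i}*G_j ,$$
where $q^{*0}=\delta_0$. Set $A=q^{*(d+1)}$ and $B_i=q^{*i}*G_i$. Convolving the recursion with $q^{*(i+1)}$ gives
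$$B_i*q=A*b_i-\sum_{j>i}\binom jiB_j*q_{j-i},$$
which says that $\nu_i=0$.

By induction, $G_i$ is supported in $(d-i+1)J$. Thus $A$ and all $B_i$ are supported in $(d+1)J$. A common translation moves them into $[0,(d+1)\rho]$ and preserves $\nu=0$.

For the norm bound, apply this construction with $e$ centred. Then $f=E[r\mid u]$, so Jensen's inequality and (3) give $|q_k|\le K$ for $k\le d$. Also $|b_i|\le K$, and
$$\sum_{j>i}\binom ji=\binom{d+1}{i+1}-1\le2^d-1 .$$
Downward induction yields $|B_i|\le|G_i|\le K(2^dK)^{d-i}$. These bounds sum to at most $\Lambda$. □

*Proof of Theorem 1 (a).* Put
$$\Delta_n=\|h_n-h\|+\Lambda\sum_j\big(\|p_{j,n}-p_j\|+|c_{j,n}-c_j|\big).$$
Every candidate with $\sum_j|B_j|\le\Lambda$ satisfies $\|R_n-R\|\le\Delta_n$ and $|a_n-a|\le\Delta_n$.

At each frequency, $\hat h_n(\xi)$ is a sample mean with variance at most $K^2/n$. Hence $E\|h_n-h\|^2\le K^2/n$. The same bound holds for each $p_{j,n}$ and $c_{j,n}$, so $E\Delta_n^2\le\Gamma^2/n$. The event
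$$\mathcal E=\{\Delta_n\le\Gamma/\sqrt{n\delta}\}$$
therefore has probability at least $1-\delta$.

Take the candidate of Lemma 1(2) and move all its mass to the nearest grid points. This preserves total masses, and hence $a=\theta$. It does not increase total variations. It changes each measure, in kernel norm, by at most $\sqrt{(d+1)\rho/n}$ times its total variation. Since $|h|,|p_j|\le K$, the new candidate satisfies
$$\|R_n\|\le\Delta_n+\Gamma\sqrt{(d+1)\rho/n}. \tag{5}$$
On $\mathcal E$ it has $\|R_n\|\le\varepsilon_n$ and $|a_n-\theta|\le\varepsilon_n$. Hence $\theta\in I_n$. □

*Proof of Theorem 1 (b).* Let another explanation have width at most $\rho$ and effect $\theta'$. By Lemma 1(2) it supplies a candidate with $R=0$ and $a=\theta'$. Both $R$ and $a$ depend only on the candidate and on observable quantities. We may therefore apply Lemma 1(1) to this candidate and the *true* explanation. This gives $T\nu=0$ with $\nu$ supported in an interval of length $\lambda<\sigma_d(\mu)$. So $\nu=0$ and $\theta'=\theta$.

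Now centre $e$. For the candidates used in the algorithm, $|\nu_i|\le V:=K(1+2^d\Lambda)$. Define
$$\Omega(\varepsilon)=\sup\Big\{\max_i|\nu_i(\mathbb R)|:\ \nu\text{ supported in }[0,\lambda],\ |\nu_i|\le V,\ \|T\nu\|\le\varepsilon\Big\}.$$
We claim that $\Omega(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, weak compactness gives a weakly convergent sequence with $\|T\nu^{(k)}\|\to0$ whose limit $\nu$ has a component of nonzero total mass. The Fourier transforms converge pointwise, so Fatou's lemma gives $T\nu=0$. This contradicts $\lambda<\sigma_d(\mu)$.

Put $C_0=\sum_i|E[(e+s)^i-e^i]|$. By Lemma 1(1), every candidate in the algorithm satisfies
$$|a_n-\theta|\le\Delta_n+C_0\,\Omega(\|R_n\|+\Delta_n). \tag{6}$$
On $\mathcal E$, every point of $I_n$ is therefore within $\eta_n=2\varepsilon_n+C_0\Omega(2\varepsilon_n)$ of $\theta$. Since $(d+1)\rho\le\lambda$, this bound can be taken to depend only on the stated quantities. □

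*Proof of Theorem 1 (c).* Stability gives $\Omega(\varepsilon)\le\kappa\varepsilon$, so $\eta_n=O(n^{-1/2})$. If $\rho_0\le\rho$, the minimizer of $\|R_n\|$ also satisfies (5). Insert this into (6), square, and use $E\Delta_n^2\le\Gamma^2/n$. □

For Theorem 2 we need two classical facts.

**Zero counting** (Titchmarsh, 1926; Levin, 1996). *Let $\nu\neq0$ be a finite signed measure whose support spans an interval of length $\lambda<\infty$. Then $\int\exp(zt)\,\nu(dt)$ has $\lambda\tau/\pi+o(\tau)$ zeros in $|z|\le\tau$, counted with multiplicity.*

**Endpoint asymptotics** (Erdélyi, 1956, §2.8). *If $k$ is smooth and compactly supported and $\alpha>0$, then, with a constant $c_\alpha>0$,*
$$\Big|\int_0^\infty k(t)\,t^{\alpha-1}\exp(i\xi t)\,dt\Big|=c_\alpha|k(0)|\,|\xi|^{-\alpha}+O(|\xi|^{-\alpha-1})\qquad(|\xi|\to\infty).$$

*Proof of Theorem 2 (a).* The vector $(\nu_0,\nu_1)=(-\mu_1,\mu)$ shows that $\sigma_1(\mu)\le\ell$.

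Conversely, let $T\nu=0$ with $\nu\neq0$ supported in an interval of length $\lambda$. Let $\phi,N_0,N_1$ be the Laplace transforms of $\mu,\nu_0,\nu_1$. Then $\phi N_0+\phi'N_1=0$. We have $N_1\not\equiv0$, since otherwise $N_0\equiv0$ as well. Moreover, $N_1$ vanishes at every simple zero of $\phi$. Counting the zeros of both functions gives $\lambda\ge\ell$. □

For parts (b) and (c), let $H^N$ denote the usual Sobolev space. Call $\lambda'>0$ *good* if there are $N$ and $C$ such that
$$\|v\|_{L^2}\le C\|Tv\|_{H^N} \tag{7}$$
for all vectors $v$ of smooth functions supported in $[0,\lambda']$.

**Lemma 2.** *If $\lambda'$ is good, then $\sigma_d(\mu)\ge\lambda'$ and $\mu$ is stable at every width $\lambda<\lambda'$.*

*Proof of Lemma 2.* Fix a smooth probability density $\chi$ supported in $[0,\lambda'-\lambda]$. For $\nu$ supported in $[0,\lambda]$, put $v=\chi*\nu$. Since $\hat\chi$ decays rapidly,
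$$\|Tv\|_{H^N}=\|\chi*T\nu\|_{H^N}\le C\|T\nu\| .$$
Also $|\nu_i(\mathbb R)|=|\int v_i|\le\sqrt{\lambda'}\,\|v\|_{L^2}$. Thus (7) gives stability. If $T\nu=0$, then (7) gives $\chi*\nu=0$. The zeros of $\hat\chi$ are isolated, so $\nu=0$. □

*Proof of Theorem 2 (b).* We show that every $\lambda'\in(0,\gamma)$ is good. Let $L_0,\dots,L_d$ be the Lagrange polynomials for the points $t_0,\dots,t_d$. After an invertible linear change of the components of $v$,
$$Tv=\sum_k(L_k\mu)*v_k .$$

Choose $\eta>0$ so small that $\lambda'+2\eta<\gamma$ and the edge representations hold within distance $\eta$ of each $t_i$. Take smooth cutoffs $\chi_i$ supported in $(t_i-\eta,t_i+\eta)$ and equal to 1 near $t_i$. Put
$$T_iv=\sum_k(\chi_iL_k\mu)*v_k .$$
Let $\alpha_i$ be the exponent of the edge at $t_i$, and fix an integer $N\ge\max_i\alpha_i$.

Let $v\in L^2$ be supported in $[0,\lambda']$, with $Tv\in H^N$. The functions $T_iv$ are supported in the disjoint intervals $[t_i-\eta,\,t_i+\eta+\lambda']$. The difference $Tv-\sum_iT_iv$ is a sum of convolutions of the $v_k$ with smooth compactly supported functions. Multiplication by a smooth cutoff is bounded on $H^N$, so
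$$\|T_iv\|_{H^N}\le C\big(\|Tv\|_{H^N}+\|v\|_{H^{-1}}\big).$$

By the endpoint asymptotics, the Fourier transform of $\chi_iL_i\mu$ has modulus at least a constant times $|\xi|^{-\alpha_i}$ for large $|\xi|$. For $k\ne i$ we have $L_k(t_i)=0$, so the transform of $\chi_iL_k\mu$ is $O(|\xi|^{-\alpha_i-1})$. Hence, for all $\xi$,
$$|\hat v_i(\xi)|\le C(1+|\xi|)^N|\widehat{T_iv}(\xi)|+C(1+|\xi|)^{-1}\sum_k|\hat v_k(\xi)| .$$
Combining the last two displays gives
$$\|v\|_{L^2}\le C\big(\|Tv\|_{H^N}+\|v\|_{H^{-1}}\big). \tag{8}$$

The embedding of $L^2[0,\lambda']$ in $H^{-1}$ is compact. By (8), the kernel of $T$ on $L^2[0,\lambda']^{d+1}$ is therefore finite dimensional, and this holds for every $\lambda'<\gamma$. A nonzero element of this kernel would have infinitely many linearly independent translates in the kernel belonging to any $\lambda''\in(\lambda',\gamma)$. So the kernel is zero.

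If (7) failed, there would be unit vectors $v^{(k)}$ in $L^2$ with $\|Tv^{(k)}\|_{H^N}\to0$. A subsequence converges in $H^{-1}$, and by (8) it is Cauchy in $L^2$. Its limit is a unit vector in the kernel, which is a contradiction. □

*Proof of Theorem 2 (c).* Write $k_d=\lfloor k/d\rfloor$. Call a polynomial $D$ of degree $k$ *general* if the linear map
$$(C_0,\dots,C_d)\mapsto\sum_jC_j\,\vartheta^jD \tag{9}$$
is injective on vectors of polynomials of degree less than $k_d$. If $k_d=0$ this holds trivially.

Otherwise, consider $D=\sum_{i=0}^dX^{ik_d}$, which has degree at most $k$. The image in (9) is
$$\sum_iX^{ik_d}\sum_j(ik_d)^jC_j .$$
The terms for different $i$ involve disjoint powers of $X$, and the Vandermonde matrix is invertible, so the map is injective. Consequently some maximal minor $\Phi_k$ of (9) is a nonzero homogeneous polynomial in the $k+1$ coefficients of $D$. Every $D$ of degree $k$ with $\Phi_k(D)\ne0$ is general. Thus $M=E[X^e]$ is general for almost every $\mu$.

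If $d=1$ and $M$ has $\ell$ distinct nonzero roots, then $M$ and $\vartheta M$ are coprime. The equation $C_0M+C_1\vartheta M=0$ forces $M$ to divide $C_1$, so $M$ is again general.

Let $M$ be general, and let $v$ be supported in $[0,\lambda']$ with $\lambda'<\lfloor\ell/d\rfloor$. For $\tau\in[0,1)$, put $C_j=\sum_kv_j(\tau+k)X^k$. The map (9) with $D=M$ sends these polynomials to $\sum_k(Tv)(\tau+k)X^k$. An injective linear map on a finite-dimensional space is bounded below. Integrating the squared bound over $\tau$ gives (7) with $N=0$, and Lemma 2 applies. □

*Proof of Corollary 1.* Ranges of independent variables add, so $\ell=L-\rho_0$. The moment generating function of $e$ is an entire factor of that of $r$. In (a) and (b), Theorem 2(a) therefore gives $\sigma_1(\mu)=L-\rho_0$, and the condition of Theorem 1(b) becomes $\rho_0+\rho<L/2$. This proves (a).

For (b), let $a$ be the coefficient of $x$. Substituting $x=m(w)+r$ in the outcome regression gives $y=ar+k(w)+r_y$ with $k$ affine. The outcome $y-k(w)$ satisfies (2) with the same $\beta_1$, and its regression on $r$ is linear with slope $a$. It therefore has an explanation of width zero with effect $a$. Apply Theorem 1(b) with $\rho=0$.

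For (c), we have $\rho_0+2\rho<L-\rho_0=\ell$, so Theorems 1 and 2 apply. Coverage and the length bound both hold on the event $\mathcal E$. □

*Proof of Theorem 3 (a).* Translate $\mu$ so that its support spans $[0,\ell]$. Take independent $e,f\sim\mu$, a variable $N$ uniform on $[0,\ell]$, and a fair coin. Then $\rho_0=\ell=L/2$. On heads put $y(s)=N+e+s$. On tails put $y(s)=(N+f+\ell)\bmod2\ell$. The average slope is $1/2$.

On heads, exchanging $e$ and $f$ shows that the law of $(x,y)$ is unchanged if we replace $y$ by $N+f$. After this replacement, given $(e,f)$, the outcome is uniform on $[f,f+\ell]$ on heads and uniform on the rest of $[0,2\ell]$ on tails. It is thus uniform on $[0,2\ell]$ and independent of $x$. □

*Proof of Theorem 3 (b).* Let $D$, $U$ and $W$ be the uniform laws on $\{0,1,2\}$, $[0,1]$ and $\{0,1\}$. The two noise laws are $\mu=D*U$, which is uniform on $[0,3]$, and $\mu'=D*W$. The generating polynomial of $\mu'$ has three distinct nonzero roots, so both laws are regular.

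For a measure on the line and $b\in\{0,1\}$, let a superscript $b$ denote its image under $t\mapsto(t,bt)$. Let $Q_0,Q_1$ be nonnegative measures on the plane whose masses sum to one. If $Q_b$ is the law of $(f,\beta_0)$ on the event $\beta_1=b$, then $(x,y)$ has law $\sum_bQ_b*\mu^b$. The average effect is the mass of $Q_1$.

Fix $\eta\in(0,1)$ and a smooth probability density $k$ supported in $[0,\eta]\times[0,1]$. Let $\partial_b$ and $\tau_b$ denote differentiation and translation along $(1,b)$. We have $\partial_bk*U^b=k-\tau_bk$ and $k*W^b=(k+\tau_bk)/2$, so
$$k=\tfrac12\partial_bk*U^b+k*W^b,\qquad \tau_bk=-\tfrac12\partial_bk*U^b+k*W^b .$$
Translate the first identity by $(0,0)$ and by $(1,1-b)$, and the second by $(1,2-3b)$. Averaging the three gives
$$k*D^{1-b}=Z_b*U^b+Z_b'*W^b . \tag{10}$$
Here $Z_b$ and $Z_b'$ are bounded functions with integrals 0 and 1. Both are supported in
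$$\mathcal R=\big([0,\eta]\cup[1,1+\eta]\big)\times[-1,3].$$

Let $S$ be uniform on $[-\eta,2\eta]\times[-2,3]$. The densities of $S*W^b$ and $S*U^b$ are bounded below by a positive constant on $\mathcal R$. For small $\varepsilon>0$, the measures
$$Q_b=\tfrac12S*W^b+(-1)^b\varepsilon Z_b,\qquad Q_b'=\tfrac12S*U^b-(-1)^b\varepsilon Z_b'$$
are therefore nonnegative, and each pair has total mass one. By (10),
$$\sum_b\big(Q_b*\mu^b-Q_b'*(\mu')^b\big)=\varepsilon\sum_b(-1)^b\,k*D^{1-b}*D^b=0 .$$
The two models thus have the same observed law. Their average effects are $1/2$ and $1/2+\varepsilon$. Both have width $1+3\eta$, while $L=4+3\eta$. Choose $\eta$ so small that $(1+3\eta)/(4+3\eta)<c$. □

*Proof of Theorem 4 (a).* We first show that, for almost every $\mu$, *every* divisor of $M=E[X^e]$ is general. Take the minors $\Phi_k$ from the proof of Theorem 2(c), with $\Phi_k=1$ when $k<d$, and form
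$$\prod_{S\subseteq\{1,\dots,\ell\}}\Phi_{|S|}\Big(\prod_{i\in S}(X-z_i)\Big).$$
A nonzero homogeneous polynomial in the coefficients cannot vanish on all monic polynomials, so each factor is nonzero. The product is symmetric in $z_1,\dots,z_\ell$. It is therefore a nonzero polynomial in the coefficients of the monic polynomial with these roots. It vanishes at the roots of $M$ only for a null set of laws $\mu$.

Consider a rival explanation, marked by primes. The sum of the independent variables $f'$ and $e'$ takes finitely many values, all integers. After translations we may assume that $e,f,e',f'$ are all integer valued with minimum zero. Their generating polynomials satisfy $MF=M'F'$.

Let $F_1$ and $F_2$ be the quotients of $F$ and $F'$ by their greatest common divisor. Then
$$M=DF_2,\qquad M'=DF_1$$
for some polynomial $D$ with $\deg D\ge\ell-\rho$.

As in Section 2.1, put $b_j=E[\beta_jX^f]$, which has degree at most $\rho_0$. Then
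$$H_s:=E[y(s)X^x]=\sum_jb_j(\vartheta+s)^jM,\qquad\theta=H_s(1)-H_0(1).$$
The same holds for the rival, with $\deg b_j'\le\rho$. Leibniz's rule gives
$$H_s-H_s'=\sum_iC_i(\vartheta+s)^iD,\qquad C_i=\sum_{j\ge i}\binom ji\big(b_j\vartheta^{j-i}F_2-b_j'\vartheta^{j-i}F_1\big). \tag{11}$$
The $C_i$ do not depend on $s$. Their degrees are at most $\rho_0+\rho$, which by (4) is less than $\lfloor(\deg D)/d\rfloor$. Since $H_0=H_0'$ and $D$ is general, all $C_i$ vanish. Hence $H_s=H_s'$ for every $s$. □

*Proof of Theorem 4 (b).* Choose pairwise coprime probability generating polynomials $D,F_1,F_2$ with strictly positive coefficients and degrees $\ell-\rho$, $\rho_0$ and $\rho$. The first model has noise $DF_2$ and confounder $F_1$. The second has noise $DF_1$ and confounder $F_2$. They give the same law of $x$. The map $(D,F_2)\mapsto DF_2$ has invertible differential at coprime pairs, so the possible first noise laws contain an open set.

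Consider (9) on polynomials of degree at most $\rho_0+\rho$. It maps a space of dimension $(d+1)(\rho_0+\rho+1)$ into one of dimension $\ell+\rho_0+1$. Since (4) fails, it has a nonzero null vector $(C_i)$. After dividing by the largest common power of $X-1$, we may assume that some $C_i(1)\neq0$.

The map $(b,b')\mapsto bF_2-b'F_1$, on polynomials with $\deg b\le\rho_0$ and $\deg b'\le\rho$, has a one-dimensional kernel. It is therefore onto the polynomials of degree at most $\rho_0+\rho$. Hence we can solve the equations for $C_i$ in (11) for $b_i,b_i'$, successively for $i=d,\dots,0$.

Let $[\,\cdot\,]_k$ denote the coefficient of $X^k$. Give the first model binary outcomes with
$$P(y(s)=1\mid f,e)=\frac12+\varepsilon\sum_j\frac{[b_j]_f}{[F_1]_f}(e+s)^j ,$$
and define the second in the same way from $b_j'$ and $F_2$. For small $\varepsilon>0$ these are probabilities for all $|s|\le1$.

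The terms $1/2$ contribute equally to both models, so (11) gives $H_s-H_s'=\varepsilon\sum_iC_i(\vartheta+s)^iD$. This vanishes at $s=0$. Because $y$ is binary, the laws of $(x,y)$ coincide. The effects differ by
$$\varepsilon\sum_iC_i(1)\,\big((\vartheta+s)^iD\big)(1).$$
The factor $((\vartheta+s)^iD)(1)$ is a monic polynomial in $s$ of degree $i$. The difference is thus a nonzero polynomial in $s$ of degree at most $d$. □
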